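\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\bf Limits of Actuator Dynamics Compensation\\ by Static Feedback from Point Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Wu and Guo compensate the actuator dynamics of a linear plant by a static feedback that reads the whole state of the actuator. We show how far this measurement can be reduced when the feedback remains linear and static, the plant is a fully measured controllable single-input ordinary differential equation (ODE), and the actuator is a transport or heat equation.
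For $\dot X=aX+u(t-\tau)$, finitely many point sensors in the delay line permit exponential stabilization if and only if $a\tau<2$. If the line may be prolonged arbitrarily far past the plant, the exact condition is $a\tau<\pi^2/2$.
For a plant of order $n$ and spectral abscissa $\alpha$, point sensors in the unprolonged line require $\alpha\tau<31n$, and the linear order in $n$ is optimal. A distributed sensor on an arbitrarily short initial piece of the line suffices for every plant and every delay.
For a heat actuator of length $L$, point sensors always suffice, but for each exponentially unstable plant their least number has exact order $L$ as $L\to\infty$. The lower bounds allow arbitrary gains and arbitrary sensor positions.
\end{abstract}

\section{Introduction}

A plant driven through an actuator with its own dynamics forms a cascade
\begin{equation}\label{cascade}
\dot X(t)=AX(t)+BC_2w(t),\qquad \dot w(t)=A_2w(t)+B_2u(t).
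\end{equation}
For a delay line, the cascade is stabilized by the predictor feedback of \cite{Artstein,Manitius}. For a heat equation, it is stabilized by backstepping in \cite{Krstic}. Feng, Wu and Guo \cite{FWG} unified such designs. They solve the Sylvester equation $AS-SA_2=BC_2$ and apply
\begin{equation}\label{full}
u(t)=KX(t)+KSw(t),
\end{equation}
where $K$ stabilizes $(A,SB_2)$. Natarajan \cite{Natarajan} gave a necessary and sufficient condition for stabilizability when the plant is an ODE and the actuator is stable and regular. The method has been carried to further cascades in \cite{Davron,Feng}. In particular, full state feedback stabilizes every controllable ODE through a transport or heat actuator of any length.

The term $KSw$ is an integral over the whole actuator. In this paper we ask whether the same conclusions can be reached by a \emph{point feedback}
\begin{equation}\label{point}
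u(t)=KX(t)+\sum_{j=1}^m c_j\,w(\xi_j,t).
\end{equation}
The number $m$ of sensors, their positions $\xi_j$ and the real gains $K,c_j$ are all free. The law \eqref{point} need not approximate \eqref{full}.

The closest earlier work concerns quadratures of the predictor. These can destabilize the closed loop however fine they are \cite{Engelborghs,MDS}, and a known remedy is to add a dynamic filter \cite{MM}. Those results leave open whether some other static law \eqref{point} succeeds. For the scalar plant $\dot X=aX+u(t-\tau)$, a law with $m=0$ exists exactly when $a\tau<1$ \cite{Hayes}, and PID controllers reach $a\tau<2$ \cite{Silva}. Necessary conditions for feedback from several delayed plant outputs are given in \cite{Kharitonov}. We know of no earlier sharp bound for the whole class \eqref{point}, and of no lower bound on $m$ for a heat actuator.

The two actuators, which behave alike under \eqref{full}, turn out to behave differently under \eqref{point}. For the transport actuator there is a barrier that no number of sensors overcomes. For the scalar plant it is exactly $a\tau=2$, and it moves to exactly $a\tau=\pi^2/2$ if arbitrarily old inputs may be sampled. For plants of order $n$ and the unprolonged line, the largest attainable product of spectral abscissa and delay has exact order $n$. For the heat actuator there is no barrier, but an exponentially unstable plant needs a positive density of sensors.

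The constant $\pi^2/2$ comes from the elliptic modular function. The idea of obstructing stabilization by theorems on omitted values goes back to work on simultaneous stabilization \cite{Blondel}; see also \cite{BE}.

We proceed as follows. Section \ref{S2} collects facts on characteristic functions. Section \ref{S3} shows the main ideas on first order plants and finds the two exact thresholds. Section \ref{S4} treats general ODEs with input delay, and Section \ref{S5} treats the heat actuator. Section \ref{S6} concludes. Two approximation lemmas are proved in the Appendix.

Throughout, $(A,B)\in\R^{n\times n}\times\R^{n}$ is controllable. Its spectral abscissa is $\alpha=\max\Re\sigma(A)$ and its spectral radius is $\rho$. We write
\[
p(s)=\det(sI-A),\qquad q(s)=K\operatorname{adj}(sI-A)B .
\]
By controllability, every real polynomial $q$ of degree less than $n$ arises from exactly one $K$. The open and closed right half-planes are $\C_+$ and $\Cp$. Stabilization always means exponential stabilization.

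\section{Preliminaries on characteristic functions}\label{S2}

Let $T\ge\tau>0$ and consider, in $\R^n\times L^2(0,T)$,
\begin{equation}\label{line}
\left\{\begin{array}{l}
\dot X(t)=AX(t)+Bw(\tau,t),\\[1mm]
w_t(x,t)+w_x(x,t)=0,\quad 0<x<T,\\[1mm]
w(0,t)=u(t).
\end{array}\right.
\end{equation}
Thus $w(x,t)=u(t-x)$. The case $T=\tau$ is the system of \cite[Section 6]{FWG}. For $T>\tau$ the line is prolonged past the plant. We use either a point feedback \eqref{point} with $\xi_j\in(0,T]$, or a distributed feedback
\begin{equation}\label{distr}
u(t)=KX(t)+\int_0^Tk(x)w(x,t)\,dx,\qquad k\in L^\infty(0,T).
\end{equation}
In both cases the closed loop is solved on successive short intervals and defines a $C_0$-semigroup. Put $F(s)=1-\sum_jc_je^{-\xi_js}$ in the first case and $F(s)=1-\int_0^Tk(x)e^{-xs}dx$ in the second. The characteristic function is
\begin{equation}\label{Delta}
\Delta(s)=p(s)F(s)-q(s)e^{-\tau s}.
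\end{equation}

The next lemma is standard for neutral equations. Its second part is the mechanism behind the instability found in \cite{Engelborghs,MDS}.

\begin{lemma}\label{Lstab}
(i) The closed loop is exponentially stable if
\begin{equation}\label{crit}
\inf_{s\in\Cp}|\Delta(s)|/|s+1|^n>0 .
\end{equation}
(ii) If a point feedback stabilizes \eqref{line}, then \eqref{crit} holds and $\inf_{\Cp}|F|>0$.
\end{lemma}

\begin{proof}
(i) The Laplace transforms satisfy
\[
(sI-A)\hat X-Be^{-\tau s}\hat u=X(0)+B\hat h_1,\qquad -K\hat X+F\hat u=\hat h_2,
\]
where $h_1,h_2\in L^2(0,T)$ depend on $w(\cdot,0)$. The determinant of this system is $\Delta$, so $\hat X$ and $\hat u$ extend analytically to $\Cp$. By \eqref{crit},
\[
\hat u=\Delta^{-1}\big[p\hat h_2+K\operatorname{adj}(sI-A)(X(0)+B\hat h_1)\big]
\]
is bounded and lies in $H^2(\C_+)$. The first equation then gives $\hat X=O(1/|s|)$. Hence every trajectory is square integrable, which implies exponential stability by Datko's theorem \cite{Datko}.

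(ii) Each zero $s_0$ of $\Delta$ gives a nonzero solution $X=e^{s_0t}X_0$, $w=e^{s_0(t-x)}u_0$. So $\Delta$ has no zero in some half-plane $\Re s>-\varepsilon$. By Dirichlet's approximation theorem there are $\omega_k\to\infty$ with $e^{-i\omega_k\xi_j}\to1$ for all $j$. Then $(\Delta/p)(s+i\omega_k)\to F(s)$ locally uniformly. By Hurwitz's theorem, $F$ has no zero in $\Re s>-\varepsilon$.

Suppose that $F(s_k)\to0$ with $s_k\in\Cp$. Then $\Re s_k$ is bounded. A subsequence of $F(\cdot+i\Im s_k)$ converges locally uniformly to an exponential sum with constant term $1$ and a zero in $\Cp$. This contradicts Hurwitz's theorem, so $\inf_{\Cp}|F|>0$. Since $\Delta/p-F\to0$ as $|s|\to\infty$ in $\Cp$, \eqref{crit} follows.
\end{proof}

We shall use a property of functions of Hermite--Biehler type; compare \cite[Chapter VII]{Levin}.

\begin{lemma}\label{Lmono}
Suppose that $T=\tau$ and that a point feedback stabilizes \eqref{line}. Then both $\Phi=F$ and $\Phi=\Delta$ satisfy $\Re(\Phi'/\Phi)\ge-\tau/2$ on $\Cp$.
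\end{lemma}

\begin{proof}
Fix $\sigma\ge0$ and let $\Theta(s)=e^{-\tau s}\Phi(\sigma-s)/\Phi(\sigma+s)$. All delays in $\Phi$ lie in $[0,\tau]$, so Lemma \ref{Lstab}(ii) shows that $\Theta$ is analytic and bounded on $\Cp$. Since $\Phi$ is real, $|\Theta|=1$ on $i\R$. Hence $|\Theta|\le1$ on $\Cp$. The inward derivative of $\log|\Theta|$ at $i\omega$ is therefore nonpositive. This derivative equals $-\tau-2\Re(\Phi'/\Phi)(\sigma+i\omega)$.
\end{proof}

\begin{lemma}\label{Lapprox}
Let $\deg q<n$, and let the continuous functions $F_k$ converge to $F_\infty$ uniformly on compact subsets of $\Cp$. Suppose that $pF_\infty-qe^{-\tau s}$ has no zero in $\Cp$. Suppose also that there are $\delta,R>0$ with $|F_k(s)|\ge\delta$ for all $k$ and all $s\in\Cp$, $|s|\ge R$. Then $pF_k-qe^{-\tau s}$ satisfies \eqref{crit} for all large $k$.
\end{lemma}

\begin{proof}
After enlarging $R$, we have $|pF_k-qe^{-\tau s}|\ge\delta|s+1|^n/2$ for $|s|\ge R$ and all $k$. On $|s|\le R$ the convergence is uniform and the limit has no zero.
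\end{proof}

\section{First order plants}\label{S3}

In this section $n=1$, $A=a\in\R$ and $B=1$, so that $\Delta(s)=(s-a)F(s)-Ke^{-\tau s}$.

\begin{theorem}\label{T2}
Let $T=\tau$. A stabilizing point feedback exists if and only if $a\tau<2$. In that case one sensor, placed at $x=\tau$, is enough.
\end{theorem}

\begin{proof}
Suppose that a point feedback stabilizes and that $a>0$. The functions $F$ and $\Delta$ have no zero on $[0,\infty)$ and are positive near $+\infty$. So $F(0)>0$ and $\Delta(0)>0$. Differentiate $e^{\tau s}\Delta=(s-a)e^{\tau s}F-K$ at $s=0$ and use Lemma \ref{Lmono} twice:
\[
0<\Delta'(0)+\tau\Delta(0)=F(0)-a\big(F'(0)+\tau F(0)\big)\le F(0)(1-a\tau/2).
\]
Hence $a\tau<2$.

Conversely, let $\varepsilon=2/\tau-a>0$ and $u(t)=-e^{-\varepsilon\tau}\big[4X(t)/\tau+w(\tau,t)\big]$. Then
\[
\Delta(s)=\frac4\tau e^{-z}(z\cosh z-\sinh z),\qquad z=\frac{\tau(s+\varepsilon)}2 .
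\]
If $z\ne0$ is a zero, then $y(x)=\sinh zx$ satisfies $y''=z^2y$, $y(0)=0$ and $y'(1)=y(1)$. Therefore
\[
z^2\int_0^1|y|^2dx=|y(1)|^2-\int_0^1|y'|^2dx\le0 .
\]
So all zeros of $\Delta$ lie on $\Re s=-\varepsilon$. Since $|F|\ge1-e^{-\varepsilon\tau}$ on $\Cp$, \eqref{crit} holds.
\end{proof}

Because $w(\tau,t)=\dot X(t)-aX(t)$, the sufficiency is the familiar range of proportional-derivative control; compare \cite{Silva}. The new assertion is that further sensors gain nothing.

Lemma \ref{Lmono} uses the length of the line, so one may hope that a long line removes the barrier. To decide this, we use
\[
J(z)=16z\prod_{k\ge1}\Big(\frac{1+z^{2k}}{1-z^{2k-1}}\Big)^8,\qquad |z|<1 .
\]
It is related to the classical modular function by $\lambda(v)=-J(-e^{i\pi v})$. It has nonnegative Taylor coefficients, and its only zero is the simple zero at $0$. The map $t\mapsto J(e^{-t})$ is a universal covering of $\C\setminus\{0,-1\}$ by $\C_+$. The identities $\lambda(v+1)=\lambda(v)/(\lambda(v)-1)$ and $\lambda(-1/v)=1-\lambda(v)$ give
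\begin{equation}\label{mod}
J(e^{-t})\,J(e^{-\pi^2/t})=1,\qquad t\in\C_+ .
\end{equation}
These facts and the next lemma are classical; see \cite{Nehari}.

\begin{lemma}\label{LJ}
Let $f$ be analytic in the unit disc, omit the value $-1$, and vanish at $0$ and nowhere else. Then $|f(e^{-t})|\le e^{\pi^2/t}/16$ for $t>0$.
\end{lemma}

\begin{proof}
Lifting through the covering gives an analytic $\psi:\C_+\to\C_+$ with $f(e^{-t})=J(e^{-\psi(t)})$. We choose the lift for which $e^{-\psi(t)}=J^{-1}(f(e^{-t}))$ when $\Re t$ is large, where $J^{-1}$ is the local inverse at $0$. Then $e^{-\psi}$ has period $2\pi i$. Hence $f=J\circ g$, where $g$ is an analytic self-map of the disc with $g(0)=0$. By Schwarz's lemma and \eqref{mod},
\[
|f(e^{-t})|\le J(e^{-t})=1/J(e^{-\pi^2/t})\le e^{\pi^2/t}/16. \qedhere
\]
\end{proof}

\begin{theorem}\label{Tpi}
A point feedback stabilizing \eqref{line} exists for some $T\ge\tau$ if and only if $a\tau<\pi^2/2$.
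\end{theorem}

\begin{proof}
By Theorem \ref{T2} we may assume that $a>0$.

We first prove necessity. For a stabilizing point feedback, $K=-e^{a\tau}\Delta(a)\ne0$. By Lemma \ref{Lstab}(ii), the function
\[
f(s)=-K^{-1}(s-a)F(s)e^{\tau s}=-1-K^{-1}e^{\tau s}\Delta(s)
\]
omits $-1$ in $\C_+$ and vanishes there only at $a$. Apply Lemma \ref{LJ} in the variable $(s-a)/(s+a)=e^{-t}$. For real $s>a$ we have $t\ge2a/s$, so
\[
(s-a)|F(s)|e^{\tau s}\le\frac{|K|}{16}\,e^{\pi^2s/(2a)} .
\]
Since $F(s)\to1$ as $s\to+\infty$, this forces $\tau<\pi^2/(2a)$.

We next prove sufficiency. Let $b=\pi^2/2$ and $f_0(s)=J\big((s-b)/(s+b)\big)$ on $\C_+$. This function omits $-1$ and has a single, simple zero at $b$. For large $|s|$ we can write $(s-b)/(s+b)=e^{-t}$ with $t=2b/s+O(|s|^{-3})$, so that $\pi^2/t=s+O(1/|s|)$. By \eqref{mod},
\begin{equation}\label{asym}
e^{-s}f_0(s)\to1/16\quad\text{as }\Re s\to+\infty,\text{ uniformly in }\Im s .
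\end{equation}
Put $\varepsilon=(b-a\tau)/2>0$, $\eta=(e^\varepsilon-1)/a$ and
\[
\varphi(s)=\tau s+\varepsilon+\log(1+\eta s).
\]
Then $\varphi(a)=b$. On $\Cp$ we have $\Re\varphi\ge\varepsilon$, and $\Re\varphi(s)\to\infty$ as $|s|\to\infty$. Also $\Re\varphi'>0$, so $\varphi$ is injective there. Hence
\[
\Psi(s)=\frac{e^{-\tau s}f_0(\varphi(s))}{s-a}
\]
is analytic and zero-free on $\Cp$, and real on the real axis. By \eqref{asym} it tends to $\eta e^\varepsilon/16$ as $|s|\to\infty$. So $|\Psi|\ge2\delta$ on $\Cp$ for some $\delta>0$. Moreover,
\[
(s-a)\Psi(s)+e^{-\tau s}=e^{-\tau s}\big(f_0(\varphi(s))+1\big)\ne0,\qquad s\in\Cp .
\]

It remains to realize $\Psi$ by point sensors. For $0<h<\delta$, the function $\Psi((1-z)/h)$ is analytic on the closed unit disc. Let $P_h$ be a Taylor polynomial that approximates it within $h$ there, and put $F_h(s)=P_h(e^{-hs})$. Then $|F_h|\ge\delta$ on $\Cp$, and $F_h\to\Psi$ uniformly on compact subsets as $h\to0$. By Lemma \ref{Lapprox}, $(s-a)F_h+e^{-\tau s}$ satisfies \eqref{crit} for some $h$. Divided by $P_h(0)\ne0$, it is the characteristic function of a point feedback with sensors at multiples of $h$. Lemma \ref{Lstab}(i) applies with $T=\max\{\tau,h\deg P_h\}$.
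\end{proof}

The last construction uses commensurate sensor positions. We do not claim that it is robust to errors in those positions.

\begin{remark}
Replacing $X$ by $e^{\omega(t-\tau)}X$ and $w$ by $e^{\omega(t-x)}w$ changes $a$ into $a+\omega$ and preserves the class of point feedbacks. So the supremum of the attainable decay rates is $2/\tau-a$ for $T=\tau$, and $\pi^2/(2\tau)-a$ over all $T$. The law \eqref{full} attains every rate.
\end{remark}

\begin{remark}
Theorem \ref{Tpi} also limits string actuators. Let $y_{tt}=y_{xx}$ on $(0,\tau)$, with $y(\tau,t)=0$ and $(y_t-y_x)(0,t)=u(t)$, and let $-y_x(\tau,t)$ drive the plant. Setting $w(x)=(y_t-y_x)(x)$ and $w(2\tau-x)=-(y_t+y_x)(x)$ gives \eqref{line} with $T=2\tau$. If $a\tau\ge\pi^2/2$, no static linear feedback from $X$ and finitely many values of $y_t$ and $y_x$ in $(0,\tau]$ stabilizes this cascade.
\end{remark}

\section{ODEs with input delay}\label{S4}

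We return to plants of order $n$ and take $T=\tau$.

\begin{theorem}\label{Tn}
If a point feedback stabilizes \eqref{line} with $T=\tau$, then $\alpha\tau<31n$. For every $n$ and $\tau$ there is a controllable plant of order $n$ with $\alpha\tau=n/e$ that is stabilized by \eqref{point} with $m=0$.
\end{theorem}

\begin{proof}
Assume that $\alpha>0$. Put $Q=e^{\tau s}F$ and $g=e^{\tau s}\Delta$, so that $q=pQ-g$. By Lemma \ref{Lmono}, for $0\le r\le\sigma$ and $y\in\R$,
\begin{equation}\label{decay}
\frac{|Q(r+iy)|}{|Q(\sigma+iy)|}\le e^{-\tau(\sigma-r)/2},\qquad
\frac{|g(r+iy)|}{|g(\sigma+iy)|}\le e^{-\tau(\sigma-r)/2}.
\end{equation}
We show that the polynomial $q$ inherits this decay on one horizontal segment.

Let $\alpha_1,\dots,\alpha_\nu$ be the positive real parts of the zeros of $p$, with multiplicity. By Chebyshev's bound for monic polynomials, there is $\sigma\in[\alpha/2,\alpha]$ with
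\[
\prod_{j=1}^\nu|\sigma-\alpha_j|\ge2(\alpha/8)^\nu .
\]
Then $p$ has no zero on $\Re s=\sigma$ and at least one to the right of it. The function $g$ has no zero in $\Re s\ge\sigma$, and $q/(pQ)\to0$ at infinity in this half-plane. By Rouch\'e's theorem there must be a point $s_0=\sigma+iy$ with $|q(s_0)|\ge|p(s_0)Q(s_0)|>0$. It follows that $|g(s_0)|\le2|q(s_0)|$.

Let $s=r+iy$ with $0\le r\le\sigma/2$, and let $\lambda$ be a zero of $p$. The ratio $|s-\lambda|/|s_0-\lambda|$ is at most $1$ if $\Re\lambda\le0$. If $\Re\lambda=\alpha_j$, it is at most
\[
\max\Big\{1,\frac{|r-\alpha_j|}{|\sigma-\alpha_j|}\Big\}\le\frac{\alpha}{|\sigma-\alpha_j|}.
\]
Hence $|p(s)|\le8^n|p(s_0)|/2$, and \eqref{decay} gives
\[
|q(s)|\le(8^n/2+2)e^{-\tau\sigma/4}|q(s_0)|\le8^ne^{-\alpha\tau/8}|q(s_0)| .
\]
By Bernstein's growth inequality, a polynomial of degree less than $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+\sqrt8)^{n-1}<6^n$ at the point $3$. Applied to $q$ on our segment, this yields $1<48^ne^{-\alpha\tau/8}$. Thus $\alpha\tau<8n\log48<31n$.

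For the example, let $R=(n!)^{1/n}/\tau$, $\varepsilon=R-n/(e\tau)>0$ and $z=s+\varepsilon$. Take a controllable pair with $p(s)=z^n-R^n$, so that $\alpha\tau=n/e$. With $F=1$ and $q(s)=-R^ne^{-\varepsilon\tau}\sum_{k<n}(\tau z)^k/k!$, we get
\[
\Delta(s)=z^n\Big(1-R^n\int_0^\tau\frac{t^{n-1}}{(n-1)!}e^{-zt}dt\Big).
\]
On $\Cp$ the subtracted term is bounded by its value at $s=0$, which is less than $(R\tau)^n/n!=1$. So \eqref{crit} holds.
\end{proof}

\begin{remark}
A controllable plant with $\alpha\le0$ can be stabilized at each delay by some law $u=KX$ \cite{LinFang}. Together with Theorem \ref{Tn}, this shows that a controllable plant admits a stabilizing point feedback for every $T=\tau$ if and only if $\alpha\le0$.
\end{remark}

The obstruction does not come from leaving most of the actuator unmeasured. The integral in \eqref{full} can be replaced by one over an arbitrarily short interval.

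\begin{theorem}\label{Tshort}
For every controllable plant and all $0<d\le\tau$, system \eqref{line} is stabilized by a law \eqref{distr} whose kernel is supported in $[0,d]$.
\end{theorem}

\begin{proof}
We first find a polynomial that can take the place of $F$. Let
\[
V_M(s)=\sum_{j<M}\frac{(-\tau s)^j}{j!},\qquad R_M(s)=(s+1)^n\Big(1+\frac{3\tau s}M\Big)^M .
\]
As $M\to\infty$, $R_M/V_M\to(s+1)^ne^{4\tau s}$ locally uniformly. For large $M$, let $q_M$ be the Hermite interpolant of $-R_M/V_M$ at the zeros of $p$. It is real, has degree less than $n$, and satisfies $|q_M(s)|\le C|s+1|^n$ on $\Cp$ with $C$ independent of $M$. Thus $R_M+q_MV_M=pP$ for a real polynomial $P$ of degree $M$, and
\[
pP-q_Me^{-\tau s}=R_M-q_M\,(e^{-\tau s}-V_M).
\]
On $\Cp$ we have $|e^{-\tau s}-V_M|\le|\tau s|^M/M!\le(e\tau|s|/M)^M$. So the last term is bounded by $C(e/3)^M|R_M|$. Fix $M$ with $C(e/3)^M<1$. Then $pP-q_Me^{-\tau s}$ has no zero in $\Cp$.

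Next let
\[
v(s)=2\int_0^1(1-t)e^{-st}dt=\frac2s\Big(1-\int_0^1e^{-st}dt\Big).
\]
We have $v(0)=1$, and the second formula shows that $\inf_{\Cp}(1+|s|)|v(s)|>0$. Hence the functions $F_\varepsilon(s)=P(s)v(\varepsilon s)^M$, $0<\varepsilon\le1$, meet the hypotheses of Lemma \ref{Lapprox} as $\varepsilon\to0$, with limit $P$. Fix $\varepsilon\le d/M$ so that $pF_\varepsilon-q_Me^{-\tau s}$ satisfies \eqref{crit}.

Finally, $F_\varepsilon$ is a linear combination of the products $(sv(\varepsilon s))^jv(\varepsilon s)^{M-j}$, $0\le j\le M$. It is therefore a nonzero constant plus the Laplace transform of a bounded function supported in $[0,M\varepsilon]$. Divide by this constant and apply Lemma \ref{Lstab}(i).
\end{proof}

\section{ODEs with heat dynamics}\label{S5}

Now consider, in $\R^n\times L^2(0,L)$,
\begin{equation}\label{heat}
\left\{\begin{array}{l}
\dot X(t)=AX(t)+Bw(0,t),\\[1mm]
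w_t(x,t)=w_{xx}(x,t),\quad 0<x<L,\\[1mm]
w_x(0,t)=0,\quad w_x(L,t)+w(L,t)=u(t),
\end{array}\right.
\end{equation}
under a point feedback \eqref{point} with $\xi_j\in[0,L]$. Point evaluations obey $|w(\xi)|^2\le\varepsilon\|w'\|^2+C_\varepsilon\|w\|^2$. The closed loop is therefore given by a closed sectorial form on $\C^n\times H^1(0,L)$, and it generates an analytic semigroup with compact resolvent. The actuator component of an eigenvector is a multiple of $\cosh x\sqrt s$. Consequently the closed loop is exponentially stable if and only if
\begin{equation}\label{Dheat}
\Delta=pE-q,\qquad E(s)=\sqrt s\sinh L\sqrt s+\cosh L\sqrt s-\sum_{j=1}^mc_j\cosh\xi_j\sqrt s,
\end{equation}
has no zero in $\Cp$. Let $m(A,L)$ be the least $m$ for which a stabilizing point feedback exists.

The \emph{size} of an exponential polynomial $\sum_jP_j(z)e^{b_jz}$, with distinct $b_j$ and nonzero polynomials $P_j$, is $\sum_j(1+\deg P_j)$. We use the following count from \cite[Part III, Problem 206.2]{PS}. If the size is at most $N$ and the $b_j$ are real, then the number of zeros in $|\Im z|\le H$, with multiplicity, is at least
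\begin{equation}\label{count}
(\max b_j-\min b_j)H/\pi-N .
\end{equation}

\begin{theorem}\label{Theat}
There are absolute constants $c,C>0$ such that, for every controllable plant and every $L>0$,
\begin{equation}\label{upper}
m(A,L)\le C\big(n+L\sqrt\rho\big),
\end{equation}
and equally spaced sensors achieve this bound. For every eigenvalue $\lambda\in\C_+$ of $A$,
\begin{equation}\label{lower}
m(A,L)\ge\frac{c\,(\Re\lambda)^2}{n|\lambda|^{3/2}}\,L-1 .
\end{equation}
In particular, $cL\sqrt a-1\le m(a,L)\le C(1+L\sqrt a)$ for the scalar plant with $a>0$.
\end{theorem}

\begin{proof}
We first prove \eqref{lower}. Take a stabilizing point feedback with $m$ sensors. Put $\beta=\Re\lambda$ and $N=12n(m+1)$. The function $D(z)=\Delta(z^2)$ is an exponential polynomial with exponents among $0,\pm L,\pm\xi_j$, and both $L$ and $-L$ occur. Its size is at most $(2n+2)(2m+3)\le N$.

Since $\Delta$ is entire of order $1/2$, Hadamard's theorem gives
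\[
\phi(s):=\frac{\Delta'(s)}{\Delta(s)}=\sum_k\frac1{s-s_k},\qquad\Re s_k<0 .
\]
Thus $\Re\phi>0$ on $\C_+$. We estimate $\phi(\lambda)$ from both sides.

Every zero of $D$ satisfies $|\Re z|<|\Im z|$, and each pair $\pm z$ gives one $s_k$. Apply \eqref{count} with $H=\sqrt{|\lambda|/2}$. At least $LH/\pi-N/2$ of the $s_k$ satisfy $|s_k|\le|\lambda|$. Each of them contributes at least $\beta/(4|\lambda|^2)$ to $\Re\phi(\lambda)$. Hence
\begin{equation}\label{philow}
\beta|\phi(\lambda)|\ge\frac{\beta^2}{4|\lambda|^2}\Big(\frac{L\sqrt{|\lambda|}}{\pi\sqrt2}-\frac N2\Big).
\end{equation}

Carath\'eodory's inequality in the disc $|s-\lambda|<\beta$ gives $|\phi(s)-\phi(\lambda)|\le|\phi(\lambda)|/4$ for $|s-\lambda|\le\beta/9$. Let
\[
s_*=\lambda-\frac\beta{12}\,\frac{\overline{\phi(\lambda)}}{|\phi(\lambda)|}.
\]
For $|s-s_*|\le\beta/36$, integration of $\phi$ from $\lambda$ to $s$ yields
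\begin{equation}\label{small}
\log\Big|\frac{\Delta(s)}{\Delta(\lambda)}\Big|\le\beta|\phi(\lambda)|\Big(-\frac1{12}+\frac1{36}+\frac1{36}\Big)=-\frac{\beta|\phi(\lambda)|}{36}.
\end{equation}
Let $z_0=\sqrt\lambda$ and $z_1=\sqrt{s_*}$ be the principal roots. Both have argument in $(-\pi/4,\pi/4)$, so $|z_0+z_1|^2\ge|\lambda|\ge\beta$. Since $|z_0^2-z_1^2|=\beta/12$, we get $|z_0-z_1|\le|z_0+z_1|/12$. For $z=z_1+\zeta(z_0-z_1)$ with $|\zeta|\le1/4$, it follows that $|z+z_1|\le\frac43|z_0+z_1|$, and hence $|z^2-s_*|\le\beta/36$. So \eqref{small} applies to $s=z^2$.

We now use $p(\lambda)=0$. In the identity
\[
\frac{D(z)-D(z_0)}{z-z_0}=\frac{p(z^2)}{z-z_0}\,E(z^2)-\frac{q(z^2)-q(\lambda)}{z-z_0},
\]
both fractions on the right are polynomials. Therefore $D(z)/D(z_0)=1-(1-\zeta)Y(\zeta)$, where $Y$ is an exponential polynomial of size at most $N$. By Lemma \ref{LA1} of the Appendix, this quotient has modulus at least $e^{-7N}$ at some point with $|\zeta|\le1/4$. Comparison with \eqref{small} gives $\beta|\phi(\lambda)|\le252N$. Together with \eqref{philow}, this yields
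\[
\frac{L\sqrt{|\lambda|}}{\pi\sqrt2}\le1009\,N\,\frac{|\lambda|^2}{\beta^2},
\]
which is \eqref{lower}.

We next prove \eqref{upper}. Let $C_0$ be the constant of Lemma \ref{LA2}. Put $M=\lceil C_0n+L\sqrt{C_0\rho}\,\rceil$ and $h=L/M$. The zeros of $h^{2n}p(s/h^2)$ have modulus at most $1/C_0$. After rescaling, that lemma gives a real monic $P$ of degree $M$ and a real $q_0$ of degree less than $n$ such that
\[
p(s)P(\cosh h\sqrt s)-q_0(s)\ne0,\qquad s\in\Cp .
\]
Place sensors at $0,h,\dots,Mh$. The function $\cosh jh\sqrt s$ is a polynomial of degree $j$ in $\cosh h\sqrt s$. So for any $\gamma>0$ we can choose the gains to make
\[
E(s)=\sqrt s\sinh L\sqrt s+\gamma P(\cosh h\sqrt s),\qquad q=\gamma q_0 .
\]
As $|s|\to\infty$ in $\Cp$,
\[
\frac{\Delta(s)}{\gamma p(s)P(\cosh h\sqrt s)}=1+o(1)+\gamma^{-1}2^{M-1}\sqrt s\,(1+o(1)),
\]
and the terms $o(1)$ do not depend on $\gamma$. Since $|\arg\sqrt s|\le\pi/4$, this has positive real part for $|s|\ge R$, with $R$ independent of $\gamma$. On $|s|\le R$, the function $\Delta/\gamma$ converges uniformly to $pP(\cosh h\sqrt s)-q_0$ as $\gamma\to\infty$. Thus $\Delta$ has no zero in $\Cp$ for large $\gamma$, and $m(A,L)\le M+1$.
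\end{proof}

\section{Conclusions}\label{S6}

The compensator of \cite{FWG} cannot in general be replaced by a static linear law that reads the actuator at finitely many points. For first order plants with input delay the exact limit is $a\tau<2$, and a delay line of unlimited length raises it only to $a\tau<\pi^2/2$. An arbitrarily short distributed sensor at the inlet removes the limit. For a heat actuator and an exponentially unstable plant, point sensors suffice, and their least number grows linearly with the length.

The constants in Theorems \ref{Tn} and \ref{Theat} are not optimized. We have not found the exact threshold for $n\ge2$, or for a prescribed $T>\tau$. The lower bounds concern static feedback and do not apply to controllers with observers or filters.

\section{Appendix}

\begin{lemma}\label{LA1}
If $Y$ is an exponential polynomial of size at most $N$, $N\ge1$, with complex exponents, then
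\[
\varepsilon:=\max_{|\zeta|\le1/4}|1-(1-\zeta)Y(\zeta)|\ge e^{-7N}.
\]
\end{lemma}

\begin{proof}
Write $Y=\sum_k y_k\zeta^k$. The number $1-y_k$ is the sum of the first $k+1$ Taylor coefficients of $1-(1-\zeta)Y$. Cauchy's estimates give $|y_k-1|\le\frac43 4^k\varepsilon$.

The function $Y$ solves a nontrivial linear differential equation with constant coefficients of order at most $N$. Hence the matrix
\[
\Big[\frac{Y^{(i+j)}(0)}{i!\,j!}\Big]_{i,j=0}^N=\Big[\binom{i+j}{i}y_{i+j}\Big]_{i,j=0}^N
\]
is singular. Its entries differ from those of the Pascal matrix $\Pi=[\binom{i+j}{i}]$ by at most $\frac43 8^{i+j}\varepsilon$. So its distance from $\Pi$ in operator norm is at most $\frac43\varepsilon\sum_{i\le N}64^i\le\frac32 64^N\varepsilon$.

We have $\Pi=\Lambda\Lambda^\top$ with $\Lambda=[\binom ij]$ and $\Lambda^{-1}=[(-1)^{i-j}\binom ij]$. Thus $\|\Pi^{-1}\|\le\sum_{i\le N}\binom{2i}{i}\le\frac43 4^N$. Singularity therefore requires $2\cdot256^N\varepsilon\ge1$, and $2\cdot256^N\le e^{7N}$.
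\end{proof}

\begin{lemma}\label{LA2}
There is an absolute constant $C_0\ge1$ with the following property. Let $p$ be a real monic polynomial of degree $n\ge1$ whose zeros have modulus at most $1/C_0$, and let $M\ge C_0n$ be an integer. Then there are real polynomials $P$ and $q$, with $P$ monic of degree $M$ and $\deg q<n$, such that $p(s)P(\cosh\sqrt s)-q(s)$ has no zero in $\Cp$.
\end{lemma}

\begin{proof}
Let $\chi(s)=\cosh\sqrt s$. On $|\zeta-1|<2$ it has the analytic right inverse
\[
\psi(\zeta)=4\operatorname{arsinh}^2\sqrt{(\zeta-1)/2}.
\]
For $s\in\Cp$ write $\sqrt s=x+iy$ with $|y|\le x$. Then $|\chi(s)|^2=\sinh^2x+\cos^2y$. This is at least $1$, equals $1$ only at $s=0$, and tends to infinity with $|s|$. Hence there is $\kappa>1$ such that $|\chi(s)|\ge\kappa$ whenever $s\in\Cp$ and $|\chi(s)-1|\ge1$. If instead $s\in\Cp$ and $|\chi(s)-1|<1$, then $\sinh x<2$, so $|y|<\pi$ and $\psi(\chi(s))=s$.

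Put $\theta=(1+\kappa)/(2\kappa)\in(1/2,1)$ and fix $r\in(0,1/2)$ with $(1+r)\theta<1$. Take $C_0$ so large that the zeros $\mu_1,\dots,\mu_n$ of $p$ lie in $\psi(\{|\zeta-1|<r/2\})$. Define
\[
W(\zeta)=\frac{\zeta^{M+n}}{\prod_j(\zeta-\chi(\mu_j))}=P_1(\zeta)+R(\zeta),
\]
where $P_1$ is a monic polynomial of degree $M$ and $R$ is strictly proper. On $\Cp$, the function $p(s)W(\chi(s))$ has neither zeros nor poles, and
\begin{equation}\label{Wlow}
|W(\chi)|\ge3^{-n}|\chi|^M .
\end{equation}
Define $q$ by letting $-q/p$ be the sum of the principal parts of $W(\chi(s))$ at the zeros of $p$.

On the circle $|\zeta-1|=r$ we have $|W|\le\Omega:=(1+r)^{M+n}(2/r)^n$. The function $R$ is a Cauchy integral of $W$ over this circle, and $-q/p$ is a Cauchy integral of $W\circ\chi$ over its image under $\psi$. Hence, for an absolute constant $C_1$,
\[
|R(\zeta)|\le C_1\Omega\ \text{ if }|\zeta-1|\ge1,\qquad
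|(q/p)(s)|\le C_1\Omega\ \text{ if }|\chi(s)-1|\ge1 .
\]
In $g=R+(q/p)\circ\psi$ the poles cancel. So $g$ is analytic in $|\zeta-1|<2$, and $|g|\le2C_1\Omega$ there by the maximum principle. Its Taylor coefficient of order $k$ at $1$ is bounded by $2C_1\Omega\,2^{-k}$. Let $P_2$ be its Taylor polynomial of degree $M-1$ at $1$, and put $P=P_1+P_2$. Both $P$ and $q$ are real by symmetry, and
\[
P(\chi)-q/p=W(\chi)+\mathcal E,\qquad \mathcal E=P_2(\chi)-R(\chi)-q/p .
\]

Let $s\in\Cp$. If $|\chi-1|<1$, then $\mathcal E=(P_2-g)(\chi)$ and $|\mathcal E|\le4C_1\Omega\,2^{-M}$. If $|\chi-1|\ge1$, we bound the three terms of $\mathcal E$ separately and use
\[
\max\{1,|\chi-1|/2\}\le(1+|\chi|)/2\le\theta|\chi| .
\]
In both cases $|\mathcal E|\le2C_1\Omega(M+1)(\theta|\chi|)^M$. By \eqref{Wlow},
\[
\Big|\frac{\mathcal E}{W(\chi)}\Big|\le2C_1(M+1)\Big(\frac{6(1+r)}r\Big)^n\big((1+r)\theta\big)^M .
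\]
This is less than $1$ for $M\ge C_0n$ once $C_0$ is large. Therefore $pP(\chi)-q=pW(\chi)\big(1+\mathcal E/W(\chi)\big)$ has no zero in $\Cp$.
\end{proof}

\end{document}
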